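\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{The Power of Two Choices for Design Matrices\\ and Offline Active Learning on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to choose nodes for labeling is to draw $m$ random candidates in each of $B$ rounds and keep one of them. We determine what this choice can do for the spectrum of the design matrix. Suppose the candidates' feature vectors are independent, isotropic in $\mathbb{R}^d$, and of squared norm at most $K$. For every such distribution and every $m\ge2$, one greedy rule makes the expected smallest eigenvalue at least $(\sqrt B-\sqrt d)^2-K\ln d/c_m-\ln(eB)$, where $c_m=m(1-e^{-c_m})$. Another makes the expected largest eigenvalue at most $(\sqrt B+\sqrt d)^2+K(\log_m\ln d+O(1))$. A second candidate thus replaces the deviation $\sqrt{BK\ln d}$ of the matrix Chernoff bound by the Gaussian deviation $2\sqrt{Bd}$. The Gaussian terms and the constants $1/c_m$ and $1/\ln m$ are optimal. The second bound extends the balanced allocations theorem of Azar, Broder, Karlin and Upfal to noncommuting rank-one matrices. We also give rules that control both ends of the spectrum at once, and we deduce that the worst-case label complexity of candidate sampling is $\Theta(d+K\ln d/m)$.
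\end{abstract}

\section{Introduction}

In offline active learning on a network, all nodes to be labeled are chosen before any response is seen. When the signal is fitted in a linear space of dimension $d$, such as a space of smoothed node covariates, the quality of the choice is governed by a $d\times d$ design matrix. Its smallest eigenvalue decides whether the signal is identified and how much noise is amplified. Its largest eigenvalue shows whether some direction has received too much of the budget.

Two ways of building this matrix are well understood. Independent sampling is cheap and standard on graphs \cite{PTGV}. For $B$ isotropic vectors of squared norm at most $K$, it gives eigenvalues $B\pm O(\sqrt{BK\ln d}+K\ln d)$ \cite{Rud,Tro}. Gaussian vectors would give approximately $(\sqrt B\pm\sqrt d)^2$, but independent samples achieve bounds of that kind only under further assumptions on their moments or projections \cite{SV,CT,Tro26}. Barrier methods need no such assumptions \cite{BSS,LS,CP,ALSW}, but they work with the whole pool of vectors.

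Wu and Yuan \cite{WY} introduced a candidate set into this picture. In each round they draw $m$ nodes from a barrier distribution and keep the one with the highest informativeness score. Their aim is $O(d)$ labels in place of the $O(d\log d)$ of random sampling, and they tune $m$ by observing the condition number. In their analysis the choice is a cost: at a fixed confidence level, the error bound grows with $m$. We ask what the choice itself can achieve. If the candidates come from a fixed distribution, and one of them must be kept irrevocably in each round, how good can the design be?

For coordinate vectors this is the problem of throwing balls into bins, where a second choice lowers the maximum load from about $\ln d/\ln\ln d$ to $\log_2\ln d+O(1)$ \cite{ABKU,BCSV}. Related online problems have been studied for vectors \cite{ANSV,AT}. For matrices, the hyperbolic cosine algorithm recovers the bounds of random signing \cite{Zou} and does better on particular ensembles \cite{KZ}, while the Kadison--Singer theorem \cite{MSS} removes the logarithm with an offline choice. We know of no version of the two-choice theorem for general rank-one matrices. One difficulty is that their sums fluctuate in two ways. Rare vectors create outlying eigenvalues, which choice can suppress. Typical vectors create a bulk of width of order $\sqrt{Bd}$, which a bounded number of choices cannot narrow in general.

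We show that these two effects simply add. For every distribution and every $m\ge2$, there are greedy rules whose design matrices satisfy, respectively,
\begin{align*}
\E\,\lmin&\ge(\sqrt B-\sqrt d)^2-\frac{K\ln d}{c_m}-\ln(eB),\\
\E\,\lmax&\le(\sqrt B+\sqrt d)^2+K\big(\log_m\ln d+O(1)\big),
\end{align*}
where $B>d$ and $m-1\le c_m\le m$. The Gaussian terms and the coefficients of $K\ln d$ and $K\ln\ln d$ cannot be improved. Two further rules control both ends together. One uses weights and tolerates arbitrary label noise. The other uses equal weights and removes the factor $\sqrt{\ln d}$ from Rudelson's inequality once $B\gg K\ln^4B$.

Our potential lets each vector be paid for either by a resolvent barrier or by a soft maximum, whichever is cheaper. The barrier is that of \cite{BSS}, in the regularized form of \cite{ALO}. We write it in the style of Lehner's formula \cite{Leh}, which has also been used for offline discrepancy \cite{Kat}. Combinations of power and exponential potentials occur in scalar problems \cite{ZLW,AT}. The new ingredients are a rank-one trace inequality for a doubly exponential function (Lemma 3.2) and two inequalities for the best of $m$ draws (Lemmas A.1 and A.2). The latter show that choice can take the place of the higher moments that a random barrier argument normally needs.

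\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle M,M'\rangle=\Tr(MM')$ for symmetric matrices. Positive and negative parts are denoted by $u_+$ and $u_-$. The letter $C$ denotes absolute constants. Throughout, $d\ge3$ and $m\ge2$. The constant $c_m$ is the positive root of $c=m(1-e^{-c})$. It satisfies $m-1\le c_m\le m$, and $c_2\approx1.594$.

\subsection{Graph signals and design matrices}

Consider a graph with $n$ nodes and a $d$-dimensional space $\mathbf H\subset\mathbb R^n$ of signals. In \cite{WY}, $\mathbf H$ is the projection of the span of the covariates onto the low frequencies of the Laplacian. Let $\tilde{\mathbf X}\in\mathbb R^{n\times d}$ be an orthonormal basis of $\mathbf H$, with rows $v_i^T$. Fix a proposal distribution $\pi$ on the nodes, positive wherever $v_i\ne0$, and put $x_i=v_i/\sqrt{\pi_i}$. The vector $x=x_i$ of a node $i\sim\pi$ satisfies
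\begin{equation}\label{iso}
\E\,xx^T=I,\qquad \|x\|^2\le K,
\end{equation}
where $K=\max_i\|v_i\|^2/\pi_i$. Taking traces gives $K\ge d$, with equality for the leverage proposal $\pi_i=\|v_i\|^2/d$. Our bounds on eigenvalues use only \eqref{iso}, and they hold for any distribution on $\mathbb R^d$ that satisfies it.

\subsection{Candidate sampling}

In each round $t=1,\dots,B$, we receive $m$ independent draws from $\pi$. A \emph{selection rule} keeps one of them, $i_t$, without seeing later rounds or any label. The design matrix and the estimator $\hat{\mathbf f}=\tilde{\mathbf X}\hat\beta$ are given by
\begin{equation}\label{wls}
G_t=\sum_{j\le t}s_j\,x_{i_j}x_{i_j}^T,\qquad
\hat\beta=\argmin_\beta\sum_{t\le B}\frac{s_t}{\pi_{i_t}}\big(Y_{i_t}-v_{i_t}^T\beta\big)^2 .
\end{equation}
A node may be kept more than once. All weights $s_t$ equal one, except in the weighted rule of Section 3.4.

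\section{Greedy Candidate Selection}

This section constructs the potential and derives the selection rules from it. All proofs are in Appendix A.

\subsection{A potential with two ways to pay}

\begin{definition}
A \emph{soft maximum with slack $\ell$} is a continuously differentiable function $W$ on symmetric $d\times d$ matrices such that $W(M+sI)=W(M)+s$ and $W(M)\ge\lmax(M)-\ell$. For $\alpha\ge0$, its \emph{barrier extension} is
\begin{equation}\label{pot}
W_\alpha(M)=\inf_{R\succ0}\big\{W(M+R^{-1})+\alpha\Tr R\big\}.
\end{equation}
\end{definition}

A rank-one change of $M$ can be absorbed by $R$, or it can be passed on to $W$. The next lemma shows that at a minimizer both costs have the same linear term $a(x)$.

\begin{lemma}
We have $W_\alpha\ge\lmax-\ell$ and $W_\alpha(0)\le W(0)+2\sqrt{\alpha d}$. For $\alpha>0$ the infimum in \eqref{pot} is attained. For a minimizer $R$, put
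\[
Z=M+R^{-1},\qquad \phi=\Tr R,\qquad a(x)=\alpha\,x^TR^2x,\qquad b(x)=x^TRx .
\]
Then $a(x)=x^T\nabla W(Z)x$, $\E a=1$ and $\E b=\phi\le\sqrt{d/\alpha}$. For $0\le\alpha'\le\alpha$ and $s\in\mathbb R$,
\begin{equation}\label{step}
W_{\alpha'}(M+sxx^T)-W_\alpha(M)\le-(\alpha-\alpha')\phi+
\min\Big\{\frac{\alpha'}{\alpha}\,\frac{sa}{1-sb},\ W(Z+sxx^T)-W(Z)\Big\},
\end{equation}
where the first entry is read as $+\infty$ if $sb\ge1$.
\end{lemma}

\subsection{Raising the smallest eigenvalue}

For $\theta>0$, the function $S(M)=\theta^{-1}\ln\Tr e^{\theta M}$ is a soft maximum with slack zero, and $S(0)=\theta^{-1}\ln d$. The Golden--Thompson inequality $\Tr e^{M+M'}\le\Tr(e^Me^{M'})$ gives, for $x\neq0$,
\begin{equation}\label{GT}
e^{\theta(S(Z+sxx^T)-S(Z))}\le1+a(x)\,\frac{e^{\theta s\|x\|^2}-1}{\|x\|^2}.
\end{equation}
Put
\begin{equation}\label{wdef}
w=\min\Big\{1,\ \frac{m(1-e^{-\theta K})}{\theta K}\Big\},\qquad \rho=1-\sqrt{\frac d{wB}} .
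\end{equation}
Thus $w=1$ exactly when $\theta K\le c_m$. When $k$ rounds remain, the \emph{lower rule} takes $W=S$, $M=-G_{B-k}$ and $\alpha_k=w\rho^2k$. It keeps the candidate with the largest value of
\[
\operatorname{gain}(x)=\max\Big\{\frac{a}{1+b},\ -\frac1\theta\ln\Big(1-\frac{\theta wa}{m}\Big)\Big\}.
\]
The second entry is roughly $wa/m$. It is used for candidates with large $b$. These are rare, so they can be kept at nearly $m$ times their natural rate.

\subsection{Lowering the largest eigenvalue}

An exponential potential cannot give a term of order $\ln\ln d$. We use instead
\[
g(s)=m^{4s}\exp(m^s),\qquad f(s)=\int_{-\infty}^sg,\qquad D=300m^5 .
\]
For large $s$, a unit increase of the argument raises $g$ roughly to the power $m$. The following lemma is a matrix version of this fact.

\begin{lemma}
Let $M$ be symmetric, $\|v\|\le1$ and $y=v^Tg(M)v$. Then
\[
\Tr f(M+vv^T)-\Tr f(M)\le6Dy+2(Dy)^m .
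\]
\end{lemma}

The power $m$ is what $m$ choices can pay for, since $\E\min_jy_j^m\le(\E y)^m$ for independent copies $y_1,\dots,y_m$ of $y$. With $Q=6D^2$, define
\begin{equation}\label{Udef}
U(M)=\min_{u\in\mathbb R}\Big\{u+\frac{QK}{d}\Tr f\Big(\frac{M-uI}{K}\Big)\Big\}.
\end{equation}
We show in Appendix A.5 that $U$ is a soft maximum with slack $K\log_m\ln d$. When $k$ rounds remain, the \emph{upper rule} takes $W=U$, $M=G_{B-k}$ and $\alpha_k=(\sqrt k+C_0\sqrt d)^2$, where $C_0$ is the absolute constant of Lemma A.2. It keeps the candidate with the smallest value of
\begin{equation}\label{cost}
\operatorname{cost}(x)=\min\Big\{\frac a{1-b},\ 6Da+\frac{a^m}{3}\Big\},
\end{equation}
where the first entry is $+\infty$ if $b\ge1$. Algorithm 1 summarizes both rules.

\begin{algorithm}
\caption{Greedy Candidate Query Algorithm}
\begin{algorithmic}
\Require budget $B$, candidate size $m$, proposal $\pi$, rule (lower or upper), $G=0$.
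\For{$k=B,B-1,\dots,1$}
\State \textbf{Step 1}: Find a minimizer $R$ of \eqref{pot} for the rule's $W$, $M=\mp G$ and $\alpha_k$.
\State \textbf{Step 2}: Draw $m$ nodes from $\pi$ and compute $a$ and $b$ for each.
\State \textbf{Step 3}: Keep the node $i$ of largest gain (lower) or smallest cost (upper).
\State \textbf{Step 4}: Replace $G$ by $G+x_ix_i^T$.
\EndFor
\State \textbf{Output}: The kept nodes, to be labeled and used in \eqref{wls}.
\end{algorithmic}
\end{algorithm}

\subsection{Controlling both ends}

Write
\[
N=d+\frac{K\ln d}{m}.
\]
The \emph{weighted rule} uses $\eta=\sqrt{N/B}$, $\theta=\eta m/K$ and $\alpha=d/\eta^2$. In each round it applies Lemma 3.1 with $W=S$ to $M=G$ and to $M=-G$, obtaining functions $a^\pm$ and $b^\pm$. It sets
\[
q(x)=\min\Big\{m,\ 1+\frac{b^+(x)+b^-(x)}{\eta}+\frac{\|x\|^2}{d}\Big\}.
\]
Each candidate is marked independently with probability $q(x)/m$. The first marked candidate is kept, with weight $s_t=1/q(x)$. If none is marked, then $s_t=0$ and no label is needed.

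The \emph{balancing rule} has unit weights and uses only two candidates $x,x'$. It adapts the self-balancing walk of \cite{ALS}. Put $\epsilon=(K\ln^4B/B)^{1/6}$ and $\Lambda=200K^2\epsilon^{-2}\ln B$. After $t$ rounds, let $h(x)$ be $\langle xx^T-I,\,G_t-tI\rangle/\Lambda$, truncated to $[-\epsilon,\epsilon]$. The rule keeps $x$ with probability $(1-h(x)+h(x'))/2$, and keeps $x'$ otherwise.

\subsection{Computational Complexity}

The functions $S$ and $U$ are convex, monotone and orthogonally invariant. Problem \eqref{pot} is therefore convex in $R$, and averaging over sign changes shows that $R$ may be taken diagonal in an eigenbasis of $M$. A round then needs one $d\times d$ eigendecomposition, at most two convex minimizations in $d$ variables, and $O(md^2)$ operations for the scores. The balancing rule needs only $O(d^2)$ operations per round. Once $\tilde{\mathbf X}$ and $\pi$ are available, no rule looks at any node other than the candidates.

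\section{Theoretical Analysis}

We first treat the two ends of the spectrum separately, and then the condition number and the prediction error. Every statement holds for every distribution satisfying \eqref{iso}.

\begin{theorem}
Let $B>d$. The lower rule with $\theta=c_m/K$ satisfies
\begin{equation}\label{mainlow}
\E\,\lmin(G_B)\ge(\sqrt B-\sqrt d)^2-\frac{K\ln d}{c_m}-\ln(eB).
\end{equation}
Moreover, for any $\theta>0$ with $wB>d$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{taillow}
\lmin(G_B)\ge(\sqrt{wB}-\sqrt d)^2-\frac{\ln(d/\delta)}{\theta}-\theta B-\ln(eB).
\end{equation}
\end{theorem}

In \eqref{mainlow}, the quantities $K$ and $\ln d$ appear only in a term that does not grow with the budget, and that term falls in inverse proportion to the candidate size. This determines how many labels a stable design needs.

\begin{corollary}
For a suitable $\theta$, the lower rule has the following properties.
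\begin{enumerate}
\item If $B\ge CN$, then $\lmin(G_B)\ge B/2$ with probability at least $1-1/d$.
\item Fix $\varepsilon>0$, let $d\to\infty$, and suppose that $K\ln d/(md)$ tends to $0$ or to $\infty$. For $B=\lceil(1+\varepsilon)N\rceil$ we have $\lmin(G_B)\ge c(\varepsilon)B$ with probability tending to one, where $c(\varepsilon)>0$.
\end{enumerate}
\end{corollary}

For example, take the uniform proposal, a signal $\mathbf f\in\mathbf H$, and independent centered noise of variance at most $\sigma^2$ at each query. Then \eqref{wls} is ordinary least squares, and its risk given the design is at most $n\sigma^2d/\lmin(G_B)$. In case 1 this is $2n\sigma^2d/B$. Adding nodes never lowers $\lmin$, so any further rounds may be given to an informativeness score such as that of \cite{WY}.

\begin{theorem}
For every $B\ge1$, the upper rule satisfies
\[
\E\,\lmax(G_B)\le B+2\sqrt{Bd}+K\big(\log_m\ln d+C\big).
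\]
\end{theorem}

To see the meaning of Theorem 4.3, take $B=K=d$ and rescale the vectors to unit length. For every distribution on the unit sphere with second moment matrix $I/d$, the $d$ kept projections then have a sum of expected norm at most $\log_m\ln d+O(1)$. For the coordinate vectors this is the bound of \cite{ABKU}. Noncommutativity costs only an additive constant.

The next theorem allows arbitrary responses, including adversarial noise and misspecification.

\begin{theorem}
For $B\ge4N$, the weighted rule satisfies $\E[\lmax(G_B)-\lmin(G_B)]\le7\sqrt{NB}$. Let $B\ge CN$, fix any $\mathbf Y\in\mathbb R^n$, and let $\mathbf f^*$ be its orthogonal projection onto $\mathbf H$. With probability at least $0.9$,
\[
\frac{\lmax(G_B)}{\lmin(G_B)}\le1+C\sqrt{\frac NB}
\qquad\text{and}\qquad
\|\hat{\mathbf f}-\mathbf f^*\|^2\le C\,\frac{d+K/m}{B}\,\|\mathbf Y-\mathbf f^*\|^2 .
\]
\end{theorem}

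Relative error $\varepsilon$ is thus reached as soon as there are $Cd/\varepsilon$ rounds and $C(K\ln d+K/\varepsilon)$ candidates in total. These are the numbers of labeled and unlabeled points that Chen and Price \cite{CP} prove optimal when the whole unlabeled sample is available at once. Theorem 4.4 attains them while deciding on $m$ points at a time.

For slightly larger budgets, weights are unnecessary.

\begin{theorem}
Let $B\ge K$ and $\epsilon=(K\ln^4B/B)^{1/6}\le1/2$. The balancing rule satisfies
\[
\E\|G_B-BI\|\le(2+C\epsilon)\sqrt{BK}.
\]
\end{theorem}

For the leverage proposal, a single two-choice rule therefore attains the Gaussian deviation $2\sqrt{Bd}$ at both ends. The proof uses the feedback to make the covariance of the entries of $G_B$ small, and then applies the inequality of \cite{BBvH}. A similar reduction of the covariance was used offline in \cite{BJM}.

\section{Extremal Examples}

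Two distributions show that the bounds are sharp. The \emph{spherical model} is the uniform distribution on the sphere of radius $\sqrt d$, for which $K=d$. In the \emph{coordinate model}, $x$ equals each of $\sqrt K e_1,\dots,\sqrt Ke_d$ with probability $1/K$, and equals $0$ otherwise. The latter arises from the uniform proposal when $\mathbf H$ is spanned by the indicators of $d$ disjoint communities of size $n/K$.

\begin{theorem}
As $d\to\infty$, each of the following holds with probability tending to one, for every selection rule with unit weights.
\begin{enumerate}
\item In the spherical model, if $B\ge d$, $B/d\to\tau\in[1,\infty]$ and $B\ln(mB)=o(d^2)$, then
\[
\lmin(G_B)\le(\sqrt B-\sqrt d)^2+o(\sqrt{Bd}),\qquad
\lmax(G_B)\ge(\sqrt B+\sqrt d)^2-o(\sqrt{Bd}).
\]
\item In the coordinate model with $K=B=d$ and $m$ fixed, $\lmax(G_B)\ge K(\log_m\ln d-O(1))$.
\item For fixed $m$ there is $\tau_m>0$ such that, in the coordinate model with $K=d$ and $B=\lceil\tau_md\ln d\rceil$, we have $\lmin(G_B)\le B-(1-o(1))K\ln d/c_m$.
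\item In the coordinate model with any $K\ge d$, if $mB\le(1-\varepsilon)K\ln d$ for a fixed $\varepsilon>0$, then $G_B$ is singular.
\end{enumerate}
\end{theorem}

Part 1 with $m=2$ and $B=\lceil d^{3/2}\rceil$ shows that the coefficient $2$ is optimal in Theorems 4.1, 4.3 and 4.5. With $m=d$ and $B$ proportional to $d$, it shows that the whole term $(\sqrt B-\sqrt d)^2$ is optimal. Parts 2 and 3 do the same for the coefficients of $K\ln\ln d$ and $K\ln d$. Part 4 and the trivial requirement $B\ge d$ show that the worst-case label complexity is $\Theta(N)$. It is $(1+o(1))N$ in both regimes of Corollary 4.2.

\section{Conclusion}

A choice between two random candidates brings either end of the spectrum of a design matrix to its Gaussian value, up to an additive term that is already forced by coordinate vectors. No assumption beyond isotropy and a bound on the norms is needed. For active learning on graphs, this gives the exact rate at which unlabeled candidates can be traded for labels. One case remains open. With $K=d$, $m=O(\ln d)$ and $B=O(d)$, we obtain a bounded condition number only with the additional weights $s_t$. Removing them would give an online statement of Kadison--Singer type.

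\begin{thebibliography}{99}\small
\bibitem{ALSW} Z. Allen-Zhu, Y. Li, A. Singh and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.} 186, 2021.
\bibitem{ALO} Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{STOC}, 2015.
\bibitem{AT} D. J. Altschuler and K. Tikhomirov. The threshold for online balancing of i.i.d.\ binary vectors. arXiv:2609.14975.
\bibitem{ALS} R. Alweiss, Y. P. Liu and M. Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem{ANSV} J. Aru, B. Narayanan, A. Scott and R. Venkatesan. Balancing sums of random vectors. arXiv:1610.05221.
\bibitem{ABKU} Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{BY} Z. D. Bai and Y. Q. Yin. Convergence to the semicircle law. \emph{Ann. Probab.} 16, 1988.
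\bibitem{BBvH} A. Bandeira, M. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 2023.
\bibitem{BJM} N. Bansal, H. Jiang and R. Meka. Resolving matrix Spencer conjecture up to poly-logarithmic rank. arXiv:2208.11286.
\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BCSV} P. Berenbrink, A. Czumaj, A. Steger and B. V\"ocking. Balanced allocations: the heavily loaded case. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem{CT} D. Chafa\"i and K. Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170, 2018.
\bibitem{CP} X. Chen and E. Price. Active regression via linear-sample sparsification. \emph{COLT}, 2019.
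\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{Fre} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{Kat} T. Kathuria. A walk from free probability to matrix discrepancy I: Matrix Spencer. arXiv:2609.18914.
\bibitem{KZ} D. Kunisky and P. Zhang. Average-case matrix discrepancy: asymptotics and online algorithms. arXiv:2307.10055.
\bibitem{LS} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{Leh} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
\bibitem{MP} V. Marchenko and L. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1, 1967.
\bibitem{MSS} A. Marcus, D. Spielman and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
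\bibitem{PTGV} G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst. Random sampling of bandlimited signals on graphs. arXiv:1511.05118.
\bibitem{Rud} M. Rudelson. Random vectors in the isotropic position. \emph{J. Funct. Anal.} 164, 1999.
\bibitem{SV} N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41, 2013.
\bibitem{Sta} H. Stahl. Proof of the BMV conjecture. \emph{Acta Math.} 211, 2013.
\bibitem{Tro} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tro26} J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
\bibitem{WY} Y. Wu and Y. Yuan. Robust offline active learning on graphs. arXiv:2408.07941.
\bibitem{ZLW} J. Zimmert, H. Luo and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. \emph{ICML}, 2019.
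\bibitem{Zou} A. Zouzias. A matrix hyperbolic cosine algorithm and applications. arXiv:1103.2793.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma 3.1}

\textit{Proof}: The first bound follows from $\lmax(M+R^{-1})\ge\lmax(M)$. The second follows by taking $R=rI$ and minimizing $1/r+\alpha dr$.

For $\alpha>0$, the objective is at least $\|R^{-1}\|+\alpha\Tr R-\|M\|-\ell$, so it has a minimizer $R\succ0$. Stationarity gives $R^{-1}\nabla W(Z)R^{-1}=\alpha I$, that is, $\nabla W(Z)=\alpha R^2$. Differentiating $W(Z+sI)=W(Z)+s$ gives $\Tr\nabla W(Z)=1$. By \eqref{iso},
\[
\E a=\alpha\Tr R^2=1,\qquad \E b=\Tr R\le\sqrt{d\Tr R^2}=\sqrt{d/\alpha}.
\]

Using the same $R$ for the new matrix gives the second entry in \eqref{step}. If $sb<1$, then $R'=(R^{-1}-sxx^T)^{-1}$ is positive definite and $M+sxx^T+R'^{-1}=Z$. The Sherman--Morrison formula gives $\Tr R'=\phi+sa/(\alpha(1-sb))$, which yields the first entry. \qed

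\subsection{Proof of Lemma 3.2}

\textit{Proof}: We may assume $v\ne0$. Since $f(\lambda)=\int(\lambda-s)_+g'(s)\,ds$, the quantity to be bounded is
\[
\Delta=\int g'(s)\,\Xi(s)\,ds,\qquad \Xi(s)=\Tr(M+vv^T-sI)_+-\Tr(M-sI)_+ .
\]
The function $\Tr(\cdot)_+$ is monotone, and a positive semidefinite perturbation raises it by at most its trace. Hence $0\le\Xi\le1$. Let $\nu$ be the spectral measure of $M$ at $v$. It has mass at most one, and $\int g\,d\nu=y$.

We first claim that, for $t<s$ and $p\in(0,1)$,
\begin{equation}\label{split}
\int_{(-\infty,t]}\frac{d\nu(\lambda)}{s-\lambda}\le p
\quad\Longrightarrow\quad
\Xi(s)\le\frac{\nu(t,\infty)}{1-p}.
\end{equation}
Write $v=v_1+v_2$ along the spectral subspaces of $M$ for $(-\infty,t]$ and $(t,\infty)$, with corresponding blocks $M_1,M_2$. By Cauchy--Schwarz,
\[
M+vv^T\preceq\Big(M_1+\frac{v_1v_1^T}{p}\Big)\oplus\Big(M_2+\frac{v_2v_2^T}{1-p}\Big).
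\]
The hypothesis says that $v_1^T(sI-M_1)^{-1}v_1\le p$. So the first block is at most $sI$ and contributes nothing. The second contributes an increase of at most $\|v_2\|^2/(1-p)$. This proves \eqref{split}.

Let $\kappa(s)=g'(s)/g(s)=(4+m^s)\ln m$. This function is increasing and exceeds one. By continuity we can choose $s_1$ with
\[
y=\frac{g(s_1-1)}{4e\,\kappa(s_1)^2},\qquad\text{and we put}\quad \eta=\frac1{\kappa(s_1)} .
\]
Fix $s\ge s_1$ and take $t=s-1/\kappa(s)$. Splitting the integral at $s-1-\eta$ and using Markov's inequality gives
\[
\int_{(-\infty,t]}\frac{d\nu(\lambda)}{s-\lambda}\le\frac1{1+\eta}+\frac{\kappa(s)\,y}{g(s-1-\eta)} .
\]
The last term decreases in $s$, because $\kappa'/\kappa\le\ln m$ while $g'/g\ge4\ln m$. At $s=s_1$ it is at most $\eta/4$, because $g(s_1-1-\eta)\ge g(s_1-1)/e$. Also $1/(1+\eta)\le1-\eta/2$. Thus \eqref{split} applies with $p=1-\eta/4$. Since $g(t)\ge g(s)/e$, it gives
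\[
\Xi(s)\le\frac4\eta\,\nu\{\lambda:\ e\,g(\lambda)>g(s)\}\qquad(s\ge s_1).
\]
Integrating, with $\Xi\le1$ below $s_1$, we obtain
\[
\Delta\le g(s_1)+\frac{4ey}{\eta}=g(s_1)+\eta\,g(s_1-1)\le2g(s_1).
\]

Finally, put $z=m^{s_1}$, so that $g(s_1)=z^4e^z$. Since $\ln^2m\le m$ and $300/(4e)>25$,
\[
Dy\ge\frac{25\,z^4e^{z/m}}{(4+z)^2}.
\]
If $z\le1$, then $Dy\ge z^4\ge g(s_1)/e$. If $z\ge1$, then $Dy\ge z^2e^{z/m}$, and so $(Dy)^m\ge g(s_1)$. \qed

\subsection{Proof of Theorem 4.1}

We begin with the inequality for the best of $m$ gains. It allows arbitrary dependence between $a$ and $b$.

\begin{lemma}
Let $(a_j,b_j)$, $j\le m$, be independent copies of a nonnegative pair $(a,b)$ with $\E a=1$ and $\E b=\phi$. Then
\[
\E\max_{j\le m}\frac{a_j}{\min\{m,1+b_j\}}\ge\frac1{1+\phi}.
\]
\end{lemma}

\begin{proof}
For $p\in[0,1]$ we have $(1-p)^{m-1}\le1/(1+(m-1)p)$. Hence
\begin{equation}\label{bern}
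1-(1-p)^m\ge1-\frac{1-p}{1+(m-1)p}=\frac{mp}{1+(m-1)p}.
\end{equation}
This is at least $mp/(1+\phi)$ if $(m-1)p\le\phi$, and at least $(p+\phi)/(1+\phi)$ otherwise.

Put $q=\min\{m,1+b\}$ and $\gamma=a/q$. An event $A$ of probability $p$ satisfies $\E[q1_A]\le\min\{mp,p+\phi\}$. Therefore $1-(1-p)^m\ge\E[q1_A]/(1+\phi)$. Applying this to $A=\{\gamma>u\}$ gives
\[
\E\max_j\gamma_j=\int_0^\infty\big(1-(1-\Pp(\gamma>u))^m\big)\,du\ge\frac{\E[q\gamma]}{1+\phi}=\frac1{1+\phi}.\qedhere
\]
\end{proof}

\textit{Proof of the theorem}: Let $\Phi_t=-S_{\alpha_{B-t}}(-G_t)$. By Lemma 3.1 and \eqref{wdef},
\begin{equation}\label{ends}
\lmin(G_B)\ge\Phi_B,\qquad
\Phi_0\ge-\frac{\ln d}{\theta}-2\rho\sqrt{wBd}=-\frac{\ln d}{\theta}-2\rho(1-\rho)wB .
\end{equation}
Condition on the first $t$ rounds and put $k=B-t$. The function $(1-e^{-\theta u})/u$ is decreasing. So \eqref{GT} with $s=-1$ gives
\[
S(Z-xx^T)-S(Z)\le\frac1\theta\ln\Big(1-a\,\frac{1-e^{-\theta K}}{K}\Big)\le\frac1\theta\ln\Big(1-\frac{\theta wa}{m}\Big).
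\]
The arguments of the logarithms are positive because $a\le K$. Let $\Gamma$ be the largest gain among the candidates. By \eqref{step},
\begin{equation}\label{lowstep}
\Phi_{t+1}-\Phi_t\ge w\rho^2\phi+(1-1/k)\Gamma .
\end{equation}
We have $\operatorname{gain}\ge wa/\min\{m,1+b\}$, so Lemma A.1 gives $\E\Gamma\ge w/(1+\phi)$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
\rho^2\phi+\frac1{1+\phi}\ge2\rho-\rho^2 .
\end{equation}
The expected increment is therefore at least $w(2\rho-\rho^2)-1/k$. Summing over $k$ and using \eqref{ends},
\[
\E\Phi_B\ge wB\rho^2-\theta^{-1}\ln d-\ln(eB).
\]
Since $wB\rho^2=(\sqrt{wB}-\sqrt d)^2$, the choice $\theta=c_m/K$ gives \eqref{mainlow}.

For the tail bound, let $\psi(u)=(1-e^{-\theta u})/\theta$. This function is increasing and concave, with $\psi(0)=0$ and $\psi(u)\ge u/(1+\theta u)$ for $u\ge0$. Thus
\[
\psi(\operatorname{gain})\ge\frac{wa}{\min\{m,1+b+\theta a\}} .
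\]
Lemma A.1, with $b+\theta a$ in place of $b$, gives
\[
\E\,\psi\big((1-1/k)\Gamma\big)\ge\frac{(1-1/k)\,w}{1+\phi+\theta}\ge\frac w{1+\phi}-\theta-\frac1k .
\]
Combining this with \eqref{lowstep}, \eqref{amgm} and $1-u\le e^{-u}$ yields
\[
\E\,e^{-\theta(\Phi_{t+1}-\Phi_t)}\le\exp\big(-\theta\,[\,w(2\rho-\rho^2)-\theta-1/k\,]\big).
\]
Iterating and using \eqref{ends}, we find that $\E e^{-\theta\Phi_B}\le d\exp(-\theta[wB\rho^2-\theta B-\ln(eB)])$. Markov's inequality gives \eqref{taillow}. \qed

\subsection{Proof of Corollary 4.2}

\textit{Proof}: Take $\delta=1/d$ and $\theta=\min\{c_m/K,\sqrt{2\ln d/B}\}$. Then $w=1$. Since $c_m\ge m/2$, \eqref{taillow} gives
\[
\lmin(G_B)\ge(\sqrt B-\sqrt d)^2-\frac{4K\ln d}{m}-2\sqrt{2B\ln d}-\ln(eB).
\]
This proves part 1, and also part 2 when $K\ln d/(md)\to0$.

If $K\ln d/(md)\to\infty$, take $\delta=d^{-\varepsilon/2}$ and $\theta=Lm/K$ for a constant $L\ge1$. Then $w\ge(1-e^{-2L})/L$, $d=o(B)$, and $\theta B=O(\ln d)=o(B)$. Now \eqref{taillow} gives
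\[
\lmin(G_B)\ge\frac BL\Big(1-e^{-2L}-\frac{1+\varepsilon/2}{1+\varepsilon}-o(1)\Big).
\]
It remains to choose $L$ large in terms of $\varepsilon$. \qed

\subsection{Proof of Theorem 4.3}

The counterpart of Lemma A.1 for costs is the following.

\begin{lemma}
There is an absolute constant $C_0$ with this property. Let $(a_j,b_j)$, $j\le m$, be independent copies of a nonnegative pair with $\E a=1$ and $\E b=\phi\le1/C_0$. Then the costs \eqref{cost} satisfy
\[
\E\min_{j\le m}\operatorname{cost}_j\le1+\phi+C_0\phi^2 .
\]
\end{lemma}

\begin{proof}
Assume $\phi\le1/32$. Put
\[
V=\frac1{1-\phi}\le2,\qquad X=\operatorname{cost}-V,\qquad T=a-V(1-b).
\]
Since $\E T=0$, we may write $\sigma=\E T_+=\E T_-$. Let $p=\Pp(T\ge0)$. We use the identity $\min_jX_j=\min_j(X_j)_+-\max_j(X_j)_-$.

If $T<0$, then $b<1$ and $X\le T/(1-b)\le T$. Hence $X_-\ge T_-$, and
\begin{equation}\label{neg}
\E\max_j(X_j)_-\ge\E\big[(T_1)_-+(T_2)_-1_{\{T_1\ge0\}}\big]=(1+p)\sigma .
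\end{equation}

Call a candidate \emph{good} if $b\le1/4$. A good candidate has $X_+\le\frac43T_+$. Put $\beta=\Pp(b>1/4)\le4\phi\le1/8$ and $h=\E[a1_{\{b>1/4\}}]$. Since $a\le T_++V$, we have $h\le\min\{1,\sigma+2\beta\}$. We bound $\E\min_j(X_j)_+$ on three events.

\emph{The first two candidates are good.} The minimum is at most
\[
\tfrac23\big((T_1)_+1_{\{T_2\ge0\}}+(T_2)_+1_{\{T_1\ge0\}}\big),
\]
so this event contributes at most $\frac43p\sigma$.

\emph{Some candidate is good, but not both of the first two.} We use the first good candidate. By independence, the contribution is at most $\frac43\sigma(\beta+\sum_{j\ge2}\beta^{j-1})\le4\beta\sigma$.

\emph{No candidate is good.} We use the candidate with the smallest $a$. Its cost is at most $6Da_1+\frac13a_1\cdots a_m$. The contribution is therefore at most $6D\beta^{m-1}h+h^m/3$. Here
\[
6D\beta^{m-2}\le1800\,m^5\,8^{2-m}\le C_1:=57600,\qquad
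\frac{h^m}{3}\le\frac{h(\sigma+2\beta)}{3}\le\frac\sigma3+\beta h .
\]
So the contribution is at most $\sigma/3+(C_1+1)\beta(\sigma+2\beta)$.

Adding the three bounds and subtracting \eqref{neg} gives
\[
\E\min_jX_j\le\sigma\Big(\frac{p-2}{3}+(C_1+5)\beta\Big)+2(C_1+1)\beta^2 .
\]
If $\phi\le1/(12(C_1+5))$, the first term is nonpositive. Since $\beta\le4\phi$ and $V\le1+\phi+2\phi^2$, the lemma holds with $C_0=32(C_1+2)$.
\end{proof}

\textit{Proof of the theorem}: We first establish three properties of $U$. The minimizer $u$ in \eqref{Udef} is the unique solution of
\[
\frac Qd\Tr g\Big(\frac{M-uI}{K}\Big)=1 .
\]
By the implicit function theorem $U$ is smooth, with $\nabla U(M)=\frac Qd\,g((M-uI)/K)$. Clearly $U(M+sI)=U(M)+s$.

First, $s=(\lmax(M)-u)/K$ satisfies $g(s)\le d$. Either $s\le0$ or $\exp(m^s)\le d$, and in both cases $s\le\log_m\ln d$. As $u\le U(M)$, the function $U$ is a soft maximum with slack $K\log_m\ln d$.

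Second, $f(s)\le g(s)/(4\ln m)\le m^{4s}$ for $s\le0$, and $Q\le m^{30}$. Taking $u=8K$ gives $U(0)\le9K$.

Third, apply Lemma 3.2 to $(Z-uI)/K$ and $v=x/\sqrt K$, where $u$ is the minimizer for $Z$. With $a=x^T\nabla U(Z)x$ we have $y=da/(QK)$. Keeping $u$ fixed and using $K\ge d$,
\[
U(Z+xx^T)-U(Z)\le6Da+2D^m\Big(\frac d{QK}\Big)^{m-1}a^m\le6Da+\frac{a^m}3 .
\]

Now let $\Psi_t=U_{\alpha_{B-t}}(G_t)$. Condition on the first $t$ rounds and put $k=B-t$. By \eqref{step} and the third property,
\[
\Psi_{t+1}-\Psi_t\le-(\alpha_k-\alpha_{k-1})\phi+\min_j\operatorname{cost}_j .
\]
The choice $\alpha_k=(\sqrt k+C_0\sqrt d)^2$ gives
\[
\phi\le\sqrt{d/\alpha_k}\le\min\{1/C_0,\sqrt{d/k}\},\qquad
\alpha_k-\alpha_{k-1}\ge1+C_0\sqrt{d/k}\ge1+C_0\phi .
\]
By Lemma A.2 the expected increment is at most $1$. Also $\Psi_0\le9K+2\sqrt{Bd}+2C_0d$ and $\lmax(G_B)\le\Psi_B+K\log_m\ln d$. The theorem follows, since $d\le K$. \qed

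\subsection{Proof of Theorem 4.4}

\textit{Proof}: Here $\eta\le1/2$. Condition on the past. Lemma 3.1 gives $\E b^\pm\le\eta$, so $r=\E q/m\le4/m$. The round keeps node $i$ with probability $c\,q(x_i)\pi_i$, where
\[
c=\frac{1-(1-r)^m}{mr}\in[1/5,1]
\]
by \eqref{bern}. Hence the weight $s$ and the kept node $i$ satisfy, for every function $h$ on the nodes,
\begin{equation}\label{unb}
\E[s\,h(i)]=c\sum_j\pi_jh(j),\qquad s\|x_i\|^2\le N_0:=\max\{d,K/m\}.
\end{equation}

Let $\Phi=S_\alpha(G)+S_\alpha(-G)$, which is at least $\lmax(G)-\lmin(G)$. Initially $\Phi\le2\ln d/\theta+4d/\eta\le4N/\eta$. We claim that a round increases $\Phi$ by at most
\[
\frac{sa^+}{1-\eta}-\frac{sa^-}{1+\eta}.
\]
If $q(x)<m$, then $sb^\pm\le\eta$, and this is the first entry of \eqref{step}. If $q(x)=m$, then $u=\theta s\|x\|^2\le\eta$. In that case we use the second entry, \eqref{GT}, and the bounds $(e^u-1)/u\le1/(1-u)$ and $(1-e^{-u})/u\ge1/(1+u)$. By \eqref{unb}, the expected increase is at most $2\eta/(1-\eta^2)\le3\eta$. At the end, $\E\Phi\le4N/\eta+3\eta B=7\sqrt{NB}$.

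The increments of $\Tr G_t/d$ have conditional mean at least $1/5$ and conditional variance at most $N_0/d\le N$. By Chebyshev's inequality, $\Tr G_B/d\ge B/10$ except with probability $100N/B$. By Markov's inequality, $\lmax-\lmin\le350\sqrt{NB}$ except with probability $1/50$. For $B\ge CN$ it follows that, with probability at least $0.95$, we have both $\lmin(G_B)\ge B/20$ and the stated bound on the condition number.

Let $\mathbf e=\mathbf Y-\mathbf f^*$ and $\mathbf f^*=\tilde{\mathbf X}\beta^*$. The normal equations give
\[
\hat\beta-\beta^*=G_B^{-1}\zeta,\qquad \zeta=\sum_ts_t\,x_{i_t}\mathbf e_{i_t}/\sqrt{\pi_{i_t}} .
\]
Since $\sum_iv_i\mathbf e_i=0$, \eqref{unb} shows that the summands are martingale differences and that $\E\|\zeta\|^2\le BN_0\|\mathbf e\|^2$. So $\|\zeta\|^2\le20BN_0\|\mathbf e\|^2$ with probability at least $0.95$. Finally, $\|\hat{\mathbf f}-\mathbf f^*\|\le\|\zeta\|/\lmin(G_B)$. \qed

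\subsection{Proof of Theorem 4.5}

\textit{Proof}: Put $J=J(x)=xx^T-I$. Then $\E J=0$, $\|J\|_F\le K$ and $\E J^2\preceq KI$. Let $\Sigma(H)=\E\langle J,H\rangle J$ be the covariance operator of $J$ on symmetric matrices, whose trace is at most $K^2$. Put $\mathcal T=\mathrm{Id}-\Sigma/\Lambda$. Diagonalizing $\Sigma$ shows that
\begin{equation}\label{geo}
0\preceq\mathcal T\preceq\mathrm{Id},\qquad \sum_{j\ge0}\mathcal T^{2j}\Sigma\preceq\Lambda\,\mathrm{Id}.
\end{equation}

\emph{Reduction to a martingale.} Let $E_t=G_t-tI$. The kept vector has density $1-h+\E h\le1+2\epsilon$ with respect to the proposal. Therefore
\[
E_{t+1}=\mathcal TE_t+\xi_{t+1}+r_t,\qquad r_t=\E_x\big[(\langle J,E_t\rangle/\Lambda-h)J\big].
\]
Here $\xi_{t+1}$ is a martingale difference with $\|\xi_{t+1}\|_F\le2K$ and conditional covariance at most $(1+2\epsilon)\Sigma$. Put $M_t=\sum_{j\le t}\mathcal T^{t-j}\xi_j$.

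For fixed $x$ and $t$, the variable $\langle J(x),M_t\rangle$ is a sum of martingale differences bounded by $2K^2$. Its total conditional variance is at most $2\Lambda K^2$, by \eqref{geo}. Freedman's inequality \cite{Fre} gives
\[
\Pp\big(|\langle J(x),M_t\rangle|>\epsilon\Lambda/2\big)\le2\exp\Big(-\frac{\epsilon^2\Lambda^2/8}{2\Lambda K^2+\epsilon\Lambda K^2/3}\Big)\le2B^{-10}.
\]
By Fubini's theorem and Markov's inequality, outside an event of probability $2B^{-7}$, the set of $x$ with $|\langle J(x),M_t\rangle|>\epsilon\Lambda/2$ has proposal probability at most $B^{-2}$ for every $t\le B$.

In that case $\|E_t-M_t\|_F\le tK/B$, by induction. Indeed, this bound at time $t$ gives $|\langle J,E_t-M_t\rangle|\le K^2\le\epsilon\Lambda/2$. So the truncation in $h$ is active with proposal probability at most $B^{-2}$. Since $\|E_t\|_F\le BK$, we get $\|r_t\|_F\le B^{-2}(BK^2/\Lambda)K\le K/B$. It follows that
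\begin{equation}\label{red}
\E\|E_B\|\le\E\|M_B\|+2K .
\end{equation}

\emph{Comparison with a Gaussian matrix.} We use Lindeberg's replacement method; see \cite{BvH} for comparisons of this kind for independent summands. The differences $H_j=\mathcal T^{B-j}\xi_j$ satisfy $\|H_j\|_F\le2K$. Their conditional covariances are at most
\[
\Sigma_j=(1+2\epsilon)\mathcal T^{2(B-j)}\Sigma\preceq(1+2\epsilon)\Sigma .
\]
Let $H_j'$ be independent centered Gaussian matrices with covariances $\Sigma_j$, independent of the process. Put $M'=\sum_jH_j'$. For each vector $u$, the map $H\mapsto u^TH^2u$ is a nonnegative quadratic form. So the conditional means of $H_j^2$ and $H_j'^2$ are at most $(1+2\epsilon)KI$.

Let $\theta=(\ln B/(BK^2))^{1/3}\le1/K$ and $F(M)=\theta^{-1}\ln\Tr(e^{\theta M}+e^{-\theta M})$. This function is convex, and $\|M\|\le F(M)\le\|M\|+\theta^{-1}\ln(2d)$. Stahl's theorem \cite{Sta} states that, for symmetric $M$ and $H$, we have $\Tr e^{M+sH}=\int e^{su}\,d\mu(u)$ for a positive measure $\mu$ on $[\lmin(H),\lmax(H)]$. Applied to the blocks $M\oplus(-M)$ and $H\oplus(-H)$, it shows that $\chi(s)=F(M+sH)$ is a rescaled cumulant generating function, with $|\chi'''|\le2\theta\|H\|\chi''$. Expanding the Golden--Thompson inequality to second order gives $\chi''(0)\le\theta\langle P,H^2\rangle$, where $P=\cosh(\theta M)/\Tr\cosh(\theta M)$. The remainder in the second-order Taylor expansion of $F(M+H)$ is thus at most
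\[
\theta^2\|H\|\,e^{2\theta\|H\|}\langle P,H^2\rangle
\]
in absolute value. For $H=H_j$ its conditional mean is at most $C\theta^2K^2$. The same holds for $H=H_j'$ by Cauchy--Schwarz. Indeed, Gaussian concentration and $\E\|H\|_F^2\le2K^2$ give $\E\|H\|_F^2e^{4\theta\|H\|_F}\le CK^2$, and $\E\langle P,H^2\rangle^2\le3(\E\langle P,H^2\rangle)^2\le12K^2$.

Now replace $H_j$ by $H_j'$ one index at a time, expanding at $\sum_{i<j}H_i+\sum_{i>j}H_i'$. The first-order terms have conditional mean zero. By convexity and the covariance bound, the second-order term of $H_j$ has conditional mean at most that of $H_j'$. Since $d\le B$,
\begin{equation}\label{lind}
\E\|M_B\|\le\E\|M'\|+\theta^{-1}\ln(2d)+C\theta^2BK^2\le\E\|M'\|+C\epsilon\sqrt{BK}.
\end{equation}

\emph{The Gaussian matrix.} By \cite[Theorem 1.2 and (1.10)]{BBvH}, a centered symmetric Gaussian matrix satisfies
\[
\E\|M'\|\le2\sigma+C\sqrt{\sigma v}\,(\ln d)^{3/4},
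\]
where $\sigma^2=\|\E M'^2\|$ and $v^2$ is the norm of its covariance operator. Here $\sigma^2\le(1+2\epsilon)BK$, and $v^2\le2\Lambda$ by \eqref{geo}. The last term is at most $C\sqrt{BK}\,(K\ln^4B/(\epsilon^2B))^{1/4}=C\epsilon\sqrt{BK}$. Combining this with \eqref{red}, \eqref{lind} and $K\le\epsilon\sqrt{BK}$ completes the proof. \qed

\subsection{Proof of Theorem 5.1}

\textit{Proof}: \emph{Part 1.} Write each candidate as $\sqrt d\,z/\|z\|$ with $z$ standard Gaussian. With probability tending to one, all $mB$ candidates satisfy $|\|z\|-\sqrt d|\le C\sqrt{\ln(mB)}$. For each of the $m^B$ possible selections, the $B\times d$ matrix $X$ of kept vectors is then within Frobenius distance $C\sqrt{B\ln(mB)}=o(d)$ of the corresponding Gaussian matrix $Z$.

For a bounded $1$-Lipschitz function $h$, put
\[
F(X)=\frac1d\sum_{j\le d}h\Big(\frac{\sigma_j(X)-\sqrt B}{\sqrt d}\Big),
\]
where $\sigma_j$ are the singular values. By Mirsky's inequality, $F$ is $(1/d)$-Lipschitz in the Frobenius norm. For each fixed selection, Gaussian concentration gives $\Pp(|F(Z)-\E F(Z)|>u)\le2e^{-u^2d^2/2}$. Since $m^B=e^{o(d^2)}$, a union bound gives $F(X)=\E F(Z)+o(1)$ for all selections at once.

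For Gaussian matrices, the empirical law of $(\sigma_j-\sqrt B)/\sqrt d$ converges to a law with support $[-1,1]$. This is the Marchenko--Pastur theorem \cite{MP} if $\tau<\infty$, and the semicircle law of \cite{BY} if $\tau=\infty$. Taking $h$ to be a bump near $-1$ or near $1$ shows that $X$ has singular values within $o(\sqrt d)$ of both $\sqrt B-\sqrt d$ and $\sqrt B+\sqrt d$. Squaring gives the claim.

\emph{Part 2.} The matrix $G_B/K$ is diagonal, and its entries are the loads of $d$ bins after $d$ balls. By \cite{ABKU}, the greedy $m$-choice rule has maximum load $\ln\ln d/\ln m\pm O(1)$ with probability tending to one, and the maximum load of any other online rule stochastically dominates it.

\emph{Part 3.} A coordinate is kept at most as often as it is offered. The offer counts are multinomial and hence negatively associated \cite{DR}. So if each count is at most $l$ with probability $p$, and $pd\to\infty$, then some count is at most $l$ with probability at least $1-(1-p)^d\to1$.

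Write $c=c_m$. Strict concavity of $m(1-e^{-u})$ gives $me^{-c}<1$. Put
\[
\tau=\tau_m=\frac1{c(1-me^{-c})},\qquad y=m\tau e^{-c},
\]
so that $\tau-y=1/c$. Each count is $\mathrm{Bin}(mB,1/d)$. By Stirling's formula, it equals $\lfloor u\ln d\rfloor$ with probability $d^{-I(u)+o(1)}$, where $I(u)=m\tau-u+u\ln(u/(m\tau))$. The function $I$ is strictly decreasing on $(0,m\tau)$, and
\[
I(y)=m\tau(1-e^{-c})-cy=c(\tau-y)=1 .
\]
For every fixed $u\in(y,m\tau)$, some count is therefore at most $u\ln d$ with probability tending to one. Thus $\lmin(G_B)\le(y+o(1))\,d\ln d=B-(1-o(1))\,d\ln d/c$.

\emph{Part 4.} A given coordinate is never offered with probability $(1-1/K)^{mB}\ge d^{-1+\varepsilon-o(1)}$. By the argument in part 3 with $l=0$, some coordinate is never offered with probability tending to one. \qed

\end{document}
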